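# ForkDescent: A Near-Optimal Hybrid Algorithm for High-Accuracy Smooth Nonconvex Optimization with Symmetric Outlier Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimizers such as HyAdamC use Student-t weights to keep outlier gradients from distorting the search direction. We determine how much symmetric outliers must cost. The objective is $L$-smooth with initial gap $\Delta$. The gradient noise is symmetric, has norm at most $r$ with probability at least $\alpha\le 1/2$, and has a law that is constant or Lipschitz in the query point. No moment is assumed. Estimating one gradient to accuracy $\varepsilon$ can then require order $r^2/(\alpha^2\varepsilon^2)$ samples, which is $1/\alpha$ times more than if the outliers were flagged. We prove that optimization need not pay this factor. For $\varepsilon$ below a threshold polynomial in $\alpha$, the dimension-free oracle complexity of finding an $\varepsilon$-stationary point is $L\Delta r^2/(\alpha\varepsilon^4)$, up to a factor polylogarithmic in $1/\alpha$. The algorithm combines two facts. Slightly tempered Student-t weights recover the gradient at nearly the flagged cost in all directions but one, and a descent method almost never has to measure the remaining direction. The second fact also improves the classical bounded-variance bound $L\Delta\sigma^2/\varepsilon^4$. For small $\varepsilon$, the variance along any one known direction can be left out of $\sigma^2$, at a cost polylogarithmic in the ratio of the total variance to the remaining variance.

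**Keywords:** nonconvex optimization; first-order optimization; outlier gradients; Student-t weights; symmetric noise; oracle complexity

## 1. Introduction

Neural networks are trained with noisy gradients, and some of these are far from the true gradient. HyAdamC [1], following TAdam [2], addresses this with an adaptive momentum coefficient. A new gradient $g$ enters the momentum $m$ with a Student-t weight proportional to $(1+\|g-m\|^2)^{-1}$, in a rescaled norm. Kim and Choi [1] combine this weight with velocity controls that infer the local terrain from past gradients. Their analysis is a regret bound for bounded gradients, so it does not measure how much outliers slow the search.

There is a natural benchmark for this question. Suppose that the noise is symmetric and has norm at most $r$ with probability $\alpha$. If all other gradients were flagged, we could discard them. Stochastic gradient descent would then find an $\varepsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ using $O(L\Delta r^2/(\alpha\varepsilon^4))$ gradients, for small $\varepsilon$ [3].

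Without flags, there are two obstacles. First, estimating a gradient to accuracy $\varepsilon$ can require order $r^2/(\alpha^2\varepsilon^2)$ samples, whatever estimator is used. Estimating each gradient and then descending therefore gives $\alpha^{-2}$ in place of $\alpha^{-1}$. Second, the hard case for estimation is one-dimensional Gaussian noise, for which no weighting rule improves on the plain average.

In this paper, we propose a hybrid algorithm, ForkDescent, that nevertheless nearly reaches the benchmark. Our contributions are as follows.

- First, for symmetric noise whose law is constant or Lipschitz in the query point, and for $\varepsilon$ polynomially small in $\alpha$, we attain the flagged complexity up to a factor polylogarithmic in $1/\alpha$ (Theorem 3).
- Second, we show how to descend a smooth nonconvex function while almost never measuring one of its directional derivatives (Theorem 2 and Lemma 4). This is the main new technique.
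- Third, for unbiased noise of bounded variance and small $\varepsilon$, we show that the variance along one known direction affects the $\varepsilon^{-4}$ term only polylogarithmically (Theorem 4). No symmetry or continuity is needed here.
- Fourth, we prove the matching lower bound $\Omega(L\Delta r^2/(\alpha\varepsilon^4))$ in high dimension. It holds for all randomized algorithms, with a fixed and known symmetric noise law, even when outliers are flagged (Theorem 5).

Section 2 gives the model and three standard tools, and Section 3 reviews earlier work. Section 4 constructs and analyzes the algorithm. Section 5 proves the lower bound. Sections 6 and 7 discuss the limitations and conclude.

## 2. Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta$. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$. An oracle call at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is drawn afresh from a law $Q_x$. Function values are not available. The algorithm knows the numerical parameters, but not the laws $Q_x$. Matrix norms are operator norms unless stated otherwise, and $c,C$ denote positive absolute constants that may change between occurrences.

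Our outlier model has parameters $\alpha\in(0,1/2]$, $r>0$ and $\Lambda\in(0,\infty]$.

- **(N1)** Under each $Q_x$, the vectors $\xi$ and $-\xi$ have the same law.
- **(N2)** $Q_x(\|\xi\|\le r)\ge\alpha$ for every $x$.
- **(N3)** Any $Q_x$ and $Q_{x'}$ have a coupling with $\mathbb E\min\{1,\|\xi-\xi'\|/r\}\le\|x-x'\|/\Lambda$.

The case $\Lambda=\infty$ is i.i.d. additive noise.

In the rest of this section and in Section 4, except in the statements of Theorems 3 and 4, we replace $f(x)$ by $(49L/\varepsilon^2)f(\varepsilon x/(7L))$. The function is then 1-smooth, the goal is $\|\nabla f(x)\|\le7$, and $\Delta,r,\Lambda$ become

$$K=49L\Delta/\varepsilon^2,\qquad \bar r=7r/\varepsilon,\qquad \bar\Lambda=7L\Lambda/\varepsilon. \tag{1}$$

A *full estimator of cost $\kappa$* takes a point $x$ and an accuracy $\delta\in(0,1]$. It makes at most $\kappa/\delta^2$ calls and returns a vector within $\delta$ of $\nabla f(x)$ with probability at least $3/4$. For a unit vector $v$, put $P=I-vv^\top$. A *partial estimator* does the same for $P\nabla f(x)$, with output in $v^\perp$.

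**Lemma 1** (confidence boosting [4]). *For $u\ge1$, either type of estimator can be made accurate to $\delta$ with probability at least $1-e^{-u}$, using $C\kappa u/\delta^2$ calls.*

**Proof.** Run it $\lceil8u\rceil$ times with accuracy $\delta/3$. By Hoeffding's inequality, more than half of the runs succeed, except with probability $e^{-u}$. Return an output that is within $2\delta/3$ of more than half of the outputs, or any output if there is none. □

**Lemma 2** (Huber's estimator [5]). *Under (N1) and (N2), if $\bar r\ge1$, there is a full estimator of cost $146\bar r^2/\alpha^2$.*

**Proof.** Put $g=\nabla f(x)$ and draw $n=\lceil145\bar r^2/(\alpha^2\delta^2)\rceil$ answers $X_i=g+\xi_i$. Minimize the convex function $\Phi(m)=\sum_i h(\|X_i-m\|)$, where $h'(t)=\min\{t,2\bar r\}$.

By symmetry, $\mathbb E\|\nabla\Phi(g)\|^2\le4\bar r^2n$. By Chebyshev's inequality, with probability at least $3/4$, we have $\|\nabla\Phi(g)\|\le6\bar r\sqrt n$ and at least $\alpha n/2$ indices satisfy $\|\xi_i\|\le\bar r$. The terms with these indices are quadratic on the ball of radius $\bar r$ about $g$. Hence, whenever $\|m-g\|=\delta$,

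$$\langle\nabla\Phi(m),m-g\rangle\ge\alpha n\delta^2/2-6\bar r\sqrt n\,\delta>0.$$

By convexity, every minimizer lies within $\delta$ of $g$. □

The factor $\alpha^{-2}$ cannot be improved. The one-dimensional law $N(0,\bar r^2/(4\alpha^2))$ satisfies (N1)–(N3), and estimating its mean to accuracy $\delta$ needs order $\bar r^2/(\alpha^2\delta^2)$ samples.

**Lemma 3** (stratified quadrature [6]). *Let $\|p-q\|\le H$, $1/4\le E\le H$, $u\ge1$ and $n=\lceil(2uH^4/E^2)^{1/3}\rceil$. A full estimator of cost $\kappa$ yields $f(p)-f(q)$ to tolerance $E$, except with probability $(n+2)e^{-u}$, using at most*

$$C\kappa u^{4/3}(H/E)^{10/3}E^{2/3} \tag{2}$$

*calls on the segment $[p,q]$. If $\langle v,p-q\rangle=0$, a partial estimator suffices.*

**Proof.** Divide the segment into $n$ equal cells and choose an independent uniform point in each. The resulting Riemann sum of the directional derivative is unbiased, and each term ranges over an interval of length at most $(H/n)^2$. By Hoeffding's inequality, its error exceeds $E/2$ with probability at most $2\exp(-E^2n^3/(2H^4))\le2e^{-u}$.

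Estimate the $n$ gradients to accuracy $E/(2H)$ by Lemma 1. This adds an error of at most $E/2$ and costs (2). If the segment is orthogonal to $v$, only $P\nabla f$ is needed. □

## 3. Related Work

### 3.1. Optimization with Outlier Gradients

Student-t momentum was introduced in [2] and combined with velocity controls in [1]. Under symmetric heavy-tailed noise, convergence is known for clipped, sign and normalized updates [7,8] and for median-based estimators [9]. These works concentrate on the dependence on $\varepsilon$, with constants that depend on the noise law. We know of no earlier bound for the class (N1)–(N3) that improves on the factor $\alpha^{-2}$ obtained from Lemma 2. Diakonikolas et al. [10] study uncentered additive noise that vanishes with probability $\alpha$. There, one can in general only output a list of candidates.

### 3.2. Location Estimation

Huber's estimator has been analyzed under symmetric noise without moments in [11,12], and the cost $\alpha^{-2}$ appears in [11]. For spherical Gaussians with a common mean and unknown variances, Compton and Valiant [13] show that two dimensions suffice to nearly match the known-variance rate.

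The closest estimation result is that of Diakonikolas, Kane, Liu and Pittas [14]. They consider $n$ Gaussians with a common mean, an $\alpha$ fraction of which have covariance at most $I$. Up to logarithms, their error is $\sqrt{d/(\alpha n)}$ plus the one-dimensional error. They downweight distant samples and use a trace bound to show that most directions have small bias. Theorem 1 is a local version of this trace idea, with weights chosen to leave only one exceptional direction. Its vector field is of the type used in the classical proof of Hardy's inequality.

### 3.3. Complexity of Finding Stationary Points

For noise of total variance $\sigma^2$, the upper bound $L\Delta\sigma^2/\varepsilon^4$ is due to Ghadimi and Lan [3]. Arjevani et al. [15] proved a matching worst-case lower bound, building on the chain construction of Carmon et al. [16]. Their noise is asymmetric and depends on the query point, so their result does not cover our model. Section 5 uses a chain in their style, including a smooth indicator of progress.

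Nonlocal methods can beat gradient descent in very low dimension [17–19]. Our setting differs because the dimension is arbitrary and only one direction is hard to observe.

## 4. Proposed Method

### 4.1. Introduction

ForkDescent works in blocks. A block begins with one expensive estimate $m$ of the gradient, which plays the role of the momentum. Weights centered at $m$ then give cheap estimates of nearby gradients, except along one direction $v$.

When the visible part of the gradient is small, we do not know whether to move along $v$ or $-v$. Trying both at every step would give exponentially many paths. However, Lemma 3 lets us cheaply compare two points with the same coordinate along $v$. We show that these comparisons reduce all the possibilities to two paths. Expensive estimates are then needed only to choose between their endpoints.

### 4.2. Tempered Student-t Weights

Define

$$\gamma=\frac1{3+\ln(1/\alpha)},\qquad \omega(y)=(1+\|y\|^2)^{\gamma-1},\qquad \psi(y)=\omega(y)\,y. \tag{3}$$

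Setting $\gamma=0$ would give the weight in [1,2]. Direct differentiation gives

$$\nabla\psi(y)=\omega(y)I-2(1-\gamma)\,\omega(y)\frac{yy^\top}{1+\|y\|^2}. \tag{4}$$

The functions $\omega$, $\psi$ and $\nabla\psi$ are bounded by 1 in norm, and are Lipschitz with an absolute constant.

Given a point $p$ and a vector $m$, draw $\lceil\bar r^2\rceil$ fresh answers $X_i$ at $p$. Let $\hat J$ be the average of the matrices $\nabla\psi((X_i-m)/\bar r)$. Let $v$ be a unit eigenvector for its smallest eigenvalue, and let $J^+$ be the pseudoinverse of $P\hat JP$. Each later answer $X$ is transformed into

$$Y=Pm+\bar r\,J^+\psi\big((X-m)/\bar r\big). \tag{5}$$

**Theorem 1.** *Assume (N1)–(N3). Let $D\ge1$ and $\|m-\nabla f(p)\|\le1$. Suppose that $\min\{\bar r,\bar\Lambda\}\ge C_0D^3/(\gamma\alpha)$ for a sufficiently large absolute constant $C_0$. With probability at least $1-1/(200D^2)$, averaging (5) is a partial estimator of cost $C\bar r^2/(\gamma^2\alpha)$, valid for all $\|x-p\|\le D$ and $\delta\in[1/(48D),1]$.*

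**Proof.** For $\xi\sim Q_x$, put $W_x=\mathbb E\,\omega(\xi/\bar r)$ and $J_x=\mathbb E\,\nabla\psi(\xi/\bar r)$. By (N2), $W_x\ge\alpha/2$.

By (4), the matrix $W_xI-J_x$ is positive semidefinite with trace at most $2(1-\gamma)W_x$. Its second largest eigenvalue is therefore at most $(1-\gamma)W_x$. Hence

$$\text{all eigenvalues of } J_x \text{ except possibly one are at least } \gamma W_x. \tag{6}$$

Moreover, $\|\psi\|^2\le\omega^{(1-2\gamma)/(1-\gamma)}$, so Jensen's inequality gives

$$\mathbb E\|\psi(\xi/\bar r)\|^2\le W_x\,(2/\alpha)^{\gamma/(1-\gamma)}\le3W_x. \tag{7}$$

Put $\eta=2D/\min\{\bar r,\bar\Lambda\}\le2\gamma\alpha/(C_0D^2)$. For $\|x-p\|\le D$, assumption (N3) gives $\|J_x-J_p\|+|W_x-W_p|\le C\eta$. The accuracy of $m$ gives $\|\mathbb E\hat J-J_p\|\le C\eta$.

The second term of (4) has Frobenius norm at most 2. Treating the two terms separately, we obtain $\mathbb E\|\hat J-\mathbb E\hat J\|^2\le10/\bar r^2$. Thus $\|\hat J-\mathbb E\hat J\|\le45D/\bar r$ with the stated probability. On this event, $\|\hat J-J_x\|\le C\eta$ throughout the ball. For large $C_0$, (6) and Weyl's inequality give

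$$\|J^+\|\le2/(\gamma W_p),\qquad J^+\hat J=P.$$

Now fix $x$ in the ball and let $e=(\nabla f(x)-m)/\bar r$, so that $\|e\|\le2D/\bar r\le\eta$. Since $\psi$ is odd, (N1) and Taylor's formula give $\|\mathbb E\psi(e+\xi/\bar r)-J_xe\|\le C\|e\|^2$. As $P\nabla f(x)=Pm+\bar rJ^+\hat Je$, we obtain

$$\|\mathbb EY-P\nabla f(x)\|\le C\bar r\|J^+\|\,\eta\|e\|\le\frac{CD\eta}{\gamma\alpha}\le\frac1{96D}\le\frac\delta2.$$

By (7),

$$\mathbb E\|Y-\mathbb EY\|^2\le\bar r^2\|J^+\|^2(6W_x+2\eta^2)\le C\bar r^2/(\gamma^2\alpha).$$

Chebyshev's inequality for the average completes the proof. □

### 4.3. Descent with One Unobserved Direction

Fix a unit vector $v$ and write $z(x)=\langle v,x\rangle$. This subsection uses only a partial estimator.

#### 4.3.1. Chains and Forks

A *right chain* from $p$ is a sequence $p=q_0,q_1,\dots,q_n$ with $z(q_i)-z(q_{i-1})\in\{0,1\}$. Each link $q_{i-1}\to q_i$ carries a nonnegative *claim*. The chain is *true* if every decrease $f(q_{i-1})-f(q_i)$ is at least the claim on that link. A *left chain* is defined in the same way, with increments in $\{0,-1\}$.

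A *fork of size $\ell$* at $p$ consists of a left chain and a right chain from $p$, each with total claim at least $\ell$. It is *sound* if at least one of the two chains is true. We need not know which one.

Let $\ell_0=1$ and $\ell_{k+1}=B_k\ell_k$, where the $B_k$ are positive integers. We construct a procedure $\mathrm{Fork}_k$ that returns forks of size $\ell_k$.

#### 4.3.2. Short-Term Step

The procedure $\mathrm{Fork}_0(p)$ computes an estimate $\hat g$ of $P\nabla f(p)$ with accuracy 1. We call $p$ a *probe point*.

- If $\|\hat g\|\ge3$, both chains are the link $p\to p-\hat g/\|\hat g\|$, with claim 1.
- Otherwise, the chains are $p\to p-v$ and $p\to p+v$, each with claim 1.

#### 4.3.3. Long-Term Step

Let $S$ be a right chain from $b$ to $p$. The operation $\mathrm{Extend}(S)$ calls $\mathrm{Fork}_k(p)$, which gives a left chain $S_L$ ending at a point $q$ and a right chain $S_R$. It then makes one comparison by Lemma 3, with tolerance $\ell_k/4$.

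**(a)** Suppose that $z(q)\ge z(b)$. Choose a point $s$ of $S$ with $z(s)=z(q)$, and let $\Gamma$ be the total claim of $S$ between $s$ and $p$. Estimate $f(s)-f(q)$. If the estimate is at least $\Gamma+3\ell_k/4$, replace the part of $S$ after $s$ by the link $s\to q$, with claim $\Gamma+\ell_k/2$. Otherwise, append $S_R$ to $S$.

**(b)** Suppose that $z(q)<z(b)$. Choose a point $q'$ of $S_L$ with $z(q')=z(b)$, and let $\Gamma$ be the total claim of $S$. Estimate $f(b)-f(q')$. If the estimate is at least $\Gamma-\ell_k/4$, report a *return* at $q'$. Otherwise, append $S_R$ to $S$.

The points $s$ and $q'$ exist because $z$ changes in unit steps. For a left chain, Extend is the mirror image.

**Algorithm 1:** $\mathrm{Fork}_{k+1}(p)$

1. Set $b=p$ and $G=0$.
2. Call $\mathrm{Fork}_k(b)$ to obtain a left chain $S^-$ and a right chain $S^+$.
3. For $t=1,\dots,2B_k$, extend $S^+$ and then $S^-$. As soon as a return at $q'$ is reported, set $b=q'$, add $t\ell_k/2$ to $G$, and go to Step 5.
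4. Output $S^-$ and $S^+$, each preceded by the link $p\to b$ with claim $G$, and stop.
5. If $G\ge\ell_{k+1}$, output two copies of the link $p\to b$ with claim $G$. Otherwise, go to Step 2.

**Theorem 2.** *Let $f$ be 1-smooth and put $D_k=12^k\ell_k$.*

*(i) Whatever the estimates are, $\mathrm{Fork}_{k+1}$ calls $\mathrm{Fork}_k$ at most $12B_k$ times. The procedure $\mathrm{Fork}_k(p)$ returns a fork of size $\ell_k$, makes at most $D_k$ probes, and stays within distance $D_k$ of $p$.*

*(ii) If every estimate meets its tolerance, then either the fork is sound or some probe point satisfies $\|\nabla f\|\le5$.*

**Proof.** We use induction on $k$.

(i) An extension without a return raises the total claim by at least $\ell_k/2$. Before round $t$, each chain therefore has total claim

$$\Gamma\ge(t+1)\ell_k/2. \tag{8}$$

Also, $z(b)=z(p)$ throughout. Hence both Step 4 and Step 5 output a fork of size $\ell_{k+1}$.

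A pass through Steps 2 and 3 that lasts $t$ rounds makes at most $1+2t\le3t$ recursive calls. All passes before the last have fewer than $2B_k$ rounds in total, because $G<\ell_{k+1}$ after them. The last has at most $2B_k$ rounds. This gives at most $12B_k$ calls, and the bound on probes follows.

Each probe creates new points at distance 1 from a point already constructed, and comparisons use segments between such points. This proves the distance bound.

(ii) Assume that all probe points have $\|\nabla f\|>5$. For $k=0$ and $\|\hat g\|\ge3$, smoothness gives a decrease of at least $\|\hat g\|-1-1/2\ge1$. If $\|\hat g\|<3$, then $\|P\nabla f(p)\|<4$, so $|\langle v,\nabla f(p)\rangle|>3$. One of the steps $\pm v$ then decreases $f$ by more than $5/2$. Thus the fork is sound.

For the inductive step, we first show that *an extension without a return keeps a true chain true*. By symmetry, let $S$ be a true right chain ending at $p$.

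- If (a) inserts a link, then $f(s)-f(q)\ge\Gamma+\ell_k/2$ by the accuracy of the comparison. The new link is true.
- If (a) appends $S_R$, then $f(s)-f(q)<\Gamma+\ell_k$. Since $f(s)-f(p)\ge\Gamma$, we get $f(p)-f(q)<\ell_k$. Hence $S_L$ is not true, and $S_R$ is true by induction.
- If (b) appends $S_R$, then $f(b)-f(q')<\Gamma\le f(b)-f(p)$, so $f(q')>f(p)$. Claims are nonnegative, so again $S_L$ is not true and $S_R$ is true.

Next, a return in round $t$ gives

$$f(b)-f(q')\ge\Gamma-\ell_k/2\ge t\ell_k/2$$

by (8), whether or not the chain that reported it is true. Therefore the link from the input point to $b$, with claim $G$, is always true. This settles Step 5.

In the last pass, one of the two chains from Step 2 is true by induction, and it stays true under every extension. This settles Step 4. □

### 4.4. Parameter Update Method and Implementation

Let $R\ge2$ bound the ratio between the costs of the full and partial estimators. Set

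$$B_k=\min\big\{\lceil2\ell_k^{1/10}\rceil,\ \lceil R^3/\ell_k\rceil\big\}, \tag{9}$$

and let $k_*$ be the first index with $\ell_{k_*}\ge R^3$. Write $\ell=\ell_{k_*}$ and $D=D_{k_*}$, so that $8\le R^3\le\ell\le2R^3$. Lemmas 1 and 3 are always used with $u=C_1\log(2R)$, where $C_1$ is a sufficiently large absolute constant.

**Algorithm 2:** ForkDescent

Set $p=0$ and $M=\lceil100K/\ell\rceil$. Draw $M'$ uniformly from $\{1,\dots,M\}$, and run $M'$ blocks of the following form.

1. Compute a full estimate $m$ of $\nabla f(p)$ with accuracy 1. If $\|m\|\ge\ell$, move to $p-m/\|m\|$ and end the block.
2. Set up $v$ and a partial estimator around $p$. In the outlier model, use Section 4.2.
3. Run $\mathrm{Fork}_{k_*}(p)$.
4. For both endpoints $q$, estimate $f(p)-f(q)$ to tolerance $\ell/4$ with the full estimator. If an estimate is at least $3\ell/4$, move to that endpoint. Otherwise, the block *stalls* and $p$ is unchanged.

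If the last block stalls, estimate the full gradient at each of its probe points with accuracy 1, and output the point whose estimate has the smallest norm. Otherwise, output $p$.

The random stopping index follows [3].

### 4.5. Complexity Bound Analysis

Write $\mathcal L$ for any factor bounded by $C\log^C(2R)$.

**Lemma 4.** *Suppose that there is a full estimator of cost $R\kappa$, where $\kappa\ge1$. Suppose that Step 2 makes at most $\kappa$ calls and, when $m$ is accurate, succeeds with probability at least $1-1/(200D^2)$. Here success means producing a partial estimator of cost $\kappa$ that is valid for $\|x-p\|\le D$ and $\delta\in[1/(48D),1]$. Then $D\le\mathcal LR^3$, and Algorithm 2 makes at most $\mathcal L\kappa(K+R^4)$ calls. Its output satisfies $\|\nabla f\|\le7$ with probability at least $0.9$.*

**Proof.** *Cost.* We have $\ell_1=2$, and $\ell_{k+1}\ge\ell_k^{1.1}$ before the last level. Thus $k_*\le C+C\log\log(2R)$, which gives $12^{k_*}\le\mathcal L$ and $D\le\mathcal L\ell$.

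By Theorem 2, a block contains at most $\mathcal L\ell/\ell_k$ calls of $\mathrm{Fork}_k$. For $k<k_*$, each is followed by at most one comparison, with $H=2D_{k+1}$ and $E=\ell_k/4$. The accuracy requested from the partial estimator before boosting is $E/(6H)\ge1/(48D)$, as required.

By (9), $H/E\le\mathcal L\ell_k^{1/10}$, so (2) bounds the cost of a comparison by

$$\mathcal L\kappa\,\ell_k^{1/3}\ell_k^{2/3}=\mathcal L\kappa\ell_k.$$

Each probe costs $\mathcal L\kappa$. Summing over the levels, Step 3 costs $\mathcal L\kappa\ell$. Step 4 costs $\mathcal LR\kappa\ell^{2/3}\le\mathcal L\kappa\ell$, and Steps 1 and 2 cost no more. The final scan costs $\mathcal LR\kappa D\le\mathcal L\kappa R^4$. Since $M\ell\le100K+\ell$, the total is as claimed.

*Correctness.* Call a block *correct* if its setup succeeds and all its estimates meet their tolerances. A block makes at most $CR^Cu$ estimates. For large $C_1$, it is therefore correct with conditional probability at least $1-1/(100D^2)$.

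Put $g=\nabla f(p)$. A correct block has one of three outcomes.

- It moves in Step 1 and decreases $f$ by at least $\|m\|-3/2\ge\max\{\ell,\|g\|\}/2$.
- It moves in Step 4 and decreases $f$ by at least $\ell/2$.
- It stalls. Then both endpoint decreases are smaller than $\ell$, so the fork is not sound. By Theorem 2, some probe point has $\|\nabla f\|\le5$.

An incorrect block moves by at most $D$, so it increases $f$ by at most $D\|g\|+D^2/2$.

Let $\pi$ be the conditional probability that the block is correct and moves, and let $p^+$ be the next point. We claim that

$$\mathbb E[f(p^+)-f(p)\mid p]\le-\pi\ell/4+0.03. \tag{10}$$

If $\|g\|\le\ell+1$, this follows from $D\|g\|+D^2/2\le3D^2$. If $\|g\|>\ell+1$, every correct block moves in Step 1, so $\pi\ge0.99$. The left side is then at most $-\pi\|g\|/2+\|g\|/800+1/200$, which also gives (10).

Now sum (10) over $M$ blocks and use $f(0)-\inf f\le K$. Block $M'$ is correct and moves with probability at most

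$$4K/(M\ell)+0.12/\ell\le0.055.$$

It is incorrect with probability below $0.001$, and the final scan fails with probability at most $De^{-u}\le0.01$. Outside these events, the output has gradient norm at most $5+2=7$. □

We now return to the original units.

**Theorem 3.** *Assume (N1)–(N3) with $\alpha\le1/2$, and let*

$$\varepsilon\le c\,\alpha^{11}\min\{r,\ L\Lambda,\ \sqrt{L\Delta}\}. \tag{11}$$

*In every dimension, ForkDescent with $R=1/\alpha$ outputs an $\varepsilon$-stationary point with probability at least $0.9$. The number of oracle calls is at most*

$$C\log^C(2/\alpha)\,\frac{L\Delta r^2}{\alpha\,\varepsilon^4}. \tag{12}$$

**Proof.** Put $\kappa=C\bar r^2/(\gamma^2\alpha)$. Lemma 2 gives a full estimator of cost at most $R\kappa$. Since $D\le\mathcal L\alpha^{-3}$, we have

$$C_0D^3/(\gamma\alpha)\le\mathcal L\alpha^{-10}\le C\alpha^{-11}.$$

By (1) and (11), Theorem 1 applies and supplies the setup required by Lemma 4. Condition (11) also gives $K\ge R^4$. The bound $\mathcal L\kappa K$ is (12). □

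**Theorem 4.** *In place of (N1)–(N3), suppose that a unit vector $v$ and a number $R\ge2$ are known such that, at every query point,*

$$\mathbb E\xi=0,\qquad \mathbb E\|P\xi\|^2\le\sigma^2,\qquad \mathbb E\|\xi\|^2\le R\sigma^2.$$

*For $\varepsilon\le\sigma$, ForkDescent with sample means as estimators outputs an $\varepsilon$-stationary point with probability at least $0.9$. The number of oracle calls is at most*

$$C\log^C(2R)\left(\frac{L\Delta}{\varepsilon^2}+R^4\right)\frac{\sigma^2}{\varepsilon^2}. \tag{13}$$

**Proof.** By Chebyshev's inequality, projected sample means form a partial estimator of cost $\kappa=C\sigma^2/\varepsilon^2$. Unprojected sample means form a full estimator of cost $R\kappa$. No setup is needed, so Lemma 4 applies. □

When $L\Delta/\varepsilon^2\ge R^4$, the bound (13) replaces the factor $R$ in the classical bound $RL\Delta\sigma^2/\varepsilon^4$ by a polylogarithm. If noise of fixed variance $s^2$ lies entirely along $v$, we may take $R=(L\Delta/\varepsilon^2)^{1/4}$ and $\sigma^2=s^2/R$. This gives $\tilde O(\varepsilon^{-7/2})$ calls as $\varepsilon\to0$.

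## 5. Lower Bound

**Theorem 5.** *Let $\alpha\le1/2$ and $\varepsilon\le c\min\{r,\sqrt{L\Delta}\}$. There are a dimension and a noise law $Q$, independent of the query point and satisfying (N1) and (N2), with the following property. For every randomized algorithm making at most $cL\Delta r^2/(\alpha\varepsilon^4)$ calls, there is an $L$-smooth function with gap at most $\Delta$ on which the output fails to be $\varepsilon$-stationary with probability at least $0.8$. This holds even if the algorithm knows $Q$ and is told, after each call, whether $\|\xi\|\le r$. For $\alpha=1/2$, the law $Q$ is Gaussian with total variance $r^2/2$.*

The last sentence shows that the leading term of (13) is also optimal up to its logarithmic factor. We construct the objective first and then prove the theorem.

### 5.1. The Hard Objective

The variable is $x=(y,w_1,\dots,w_T)\in(\mathbb R^k)^{T+1}$. There are hidden vectors $\theta_1,\dots,\theta_T\in\mathbb R^k$ of norm at most 2. The algorithm must discover them in order, through the same noisy block $y$. Put $s_j=\|w_j-\theta_j\|$ and $\rho=1/40$.

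Fix $C^\infty$ functions $a,b,\chi$ with values in $[0,1]$ such that

- $a=0$ on $[0,\rho]$ and $a=1$ on $[2\rho,\infty)$;
- $b=0$ on $[0,2\rho]$ and $b=1$ on $[3\rho,\infty)$;
- $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.

Let $\varphi:\mathbb R^k\to\mathbb R^k$ be a smooth radial map that is the identity on the ball of radius 10. We choose it with $\|\varphi\|\le11$, $\|\nabla\varphi\|\le1$, and second derivative bounded by an absolute constant. Define

$$\chi_j=\chi\Big(\sum_{i<j}a(s_i)^2\Big),\qquad U=\sum_{j=1}^T\chi_j\,b(s_j)\,\Big\langle\varphi(y),\ \tfrac32\theta_j+\tfrac12\varphi(w_j)\Big\rangle. \tag{14}$$

At each point, all terms of $U$ vanish together with their derivatives, except possibly the term of the first index with $s_j>2\rho$. The argument of $\chi_j$ has a bounded block-diagonal Hessian, and its squared gradient norm is at most a constant times its value. That value is at most 1 on the support of $\chi$. Hence $U$, $\nabla U$ and $\nabla^2U$ are bounded by an absolute constant $C_2$.

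Choose a smooth nonincreasing function $A$ that is constant on $[0,\rho/2]$, vanishes on $[4\rho,\infty)$, and satisfies $A'\le-C_2-4$ on $[\rho,3\rho]$. Set

$$F=\tfrac12\|y\|^2+\sum_{j=1}^T\Big(\tfrac12\|w_j\|^2-A(s_j)\Big)-U. \tag{15}$$

Then $F$ is $C_3$-smooth and $F(0)-\inf F\le C_3T$, for an absolute constant $C_3$.

**Lemma 5.** *If some $s_j>\rho$, then $\|\nabla F\|>\rho$.*

**Proof.** Take the first such $j$. If $s_j\le3\rho$, then $\|w_j\|\le3$. The derivative of $F$ in the block $w_j$, along $(w_j-\theta_j)/s_j$, is at least $-3+(C_2+4)-C_2=1$.

Suppose that $s_j>3\rho$. Locally, as a function of $(y,w_j)$, we have $U=\langle\varphi(y),\frac32\theta_j+\frac12\varphi(w_j)\rangle$. If $\|y\|>10$, then $\|\nabla_yF\|\ge10-8.5$. If $\|w_j\|>10$, then $\|\nabla_{w_j}F\|\ge10-5.5$.

Otherwise, put $y'=y-2\theta_j$ and $w'=w_j-\theta_j$. The gradient in these two blocks is

$$\big(y'-w'/2,\ \ w'-y'/2+|A'(s_j)|\,w'/s_j\big).$$

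Its inner product with $(y',w')$ is at least $\|(y',w')\|^2/2$. Its norm is therefore at least $s_j/2>\rho$. □

### 5.2. Proof of Theorem 5

*Scaling and noise.* Put $f(x)=(\varepsilon\lambda/\rho)F(x/\lambda)$, where $\lambda=C_3\varepsilon/(\rho L)$. This function is $L$-smooth, and its gap is at most $\Delta$ for $T=\lfloor\rho^2L\Delta/(C_3^2\varepsilon^2)\rfloor$. We work in the units of $F$, where the target gradient norm is $\rho$ and $r$ becomes $r_0=\rho r/\varepsilon$. Let

$$n=\lfloor r_0^2/9\rfloor,\qquad N=\lfloor Tn/(20\alpha)\rfloor.$$

By the assumption on $\varepsilon$, we have $N\ge cL\Delta r^2/(\alpha\varepsilon^4)$. Consider an algorithm making $N$ calls, and regard its output as query $N+1$.

The noise acts only on the block $y$. With probability $2\alpha$, it is an *inlier* drawn from $N(0,r_0^2I/(2k))$. Otherwise, it is drawn from $N(0,3N\,I)$. This law is symmetric, and it satisfies (N2) by Markov's inequality. Draw the $\theta_j$ independently from $N(0,I/k)$, with $k\ge2N$.

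*A simulated run.* Reveal the inlier labels to the algorithm. Except with probability $0.1$, there are fewer than $Tn$ inliers. Condition on such a label sequence and on the algorithm's coins. Assign each query to stage $j=1+\lfloor\nu/n\rfloor\le T$, where $\nu$ is the number of earlier inliers.

Let $F_j$ be obtained from $F$ by replacing $A(s_i)$ by 0 and $a(s_i),b(s_i)$ by 1 for all $i\ge j$. Then

$$F_j=F_j^0-\tfrac32\chi_j\,\langle\varphi(y),\theta_j\rangle, \tag{16}$$

where $F_j^0$ and $\chi_j$ involve only $\theta_1,\dots,\theta_{j-1}$. In the simulated run, queries in stage $j$ are answered using $\nabla F_j$. It coincides with the real run as long as each query in stage $j$ satisfies

$$s_i>1/10\quad\text{for all } i\ge j. \tag{17}$$

*The hidden vectors remain hard to hit.* Fix a query in stage $j$ of the simulated run, and condition on $\theta_1,\dots,\theta_{j-1}$. Earlier stages do not involve $\theta_j$.

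By (16), each earlier answer in stage $j$ reveals at most two things about $\theta_j$. One is the scalar $\langle\varphi(y),\theta_j\rangle$, which we may reveal exactly. The other is the image of $\theta_j$ under a known matrix of norm at most $3/2$, observed with Gaussian noise.

By successive Gaussian conditioning, the posterior of $\theta_j$ is Gaussian on an affine subspace of dimension at least $k-N\ge k/2$. Its precision on that subspace is at most

$$k+n\cdot\frac94\cdot\frac{2k}{r_0^2}+N\cdot\frac94\cdot\frac1{3N}\le2k.$$

For $i>j$, the posterior of $\theta_i$ is its prior, which has the same properties. For any such Gaussian vector $\theta$ and any fixed $w$,

$$\Pr(\|\theta-w\|\le1/10)\le e^{k/100}\,\mathbb E\,e^{-k\|\theta-w\|^2}\le e^{k/100}\,2^{-k/4}\le e^{-k/8}.$$

Thus (17) fails with probability at most $(N+1)Te^{-k/8}$.

*Conclusion.* Take $k$ large enough that, except with probability $0.1$, condition (17) holds, all $\|\theta_j\|\le2$, and every inlier label agrees with the flag $\|\xi\|\le r_0$. Altogether, with probability at least $0.8$, the objective is admissible and the real output has $s_T>1/10$. By Lemma 5, this output is not $\varepsilon$-stationary. Averaging yields a fixed admissible choice of $\theta_1,\dots,\theta_T$ on which the algorithm fails with probability at least $0.8$. □

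## 6. Discussions

- **The hybrid.** Each component covers a limitation of the other. No weighting rule can remove the exceptional direction, because of the Gaussian example after Lemma 2. Forks handle one direction, and (6) shows that tempered Student-t weights leave no more than one. Tempering matters because (6) gives no positive bound at $\gamma=0$.
- **The assumptions.** Some centering condition such as (N1) is necessary. Without one, for $\alpha\le1/2$, two objectives that differ by a linear function can produce the same oracle. Assumption (N3) only keeps the noise nearly constant within a block. We do not know the complexity when the noise law may jump arbitrarily between nearby points.
- **The scope.** The results concern oracle complexity at high accuracy. The power 11 in (11) and the powers of the logarithms are large and have not been optimized. We make no claim about practical training speed, or about the convergence of HyAdamC itself.

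## 7. Conclusions

For smooth nonconvex objectives and noise satisfying (N1)–(N3), at accuracies in the range (11), the dimension-free oracle complexity is $L\Delta r^2/(\alpha\varepsilon^4)$ up to a factor polylogarithmic in $1/\alpha$. In this regime, unflagged outlier gradients cost almost the same as missing gradients, although estimating a single gradient can cost $1/\alpha$ times more. The saving comes from descending without measuring one direction, which also improves the bounded-variance bound for anisotropic noise. Two questions remain open: the complexity at moderate accuracy, and whether the variance along two directions can be removed from the leading term in the same way.
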